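# Sharp Minimax Rates for High-Dimensional Semi-Supervised Learning: The Misspecification That Unlabeled Data Cannot Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $s$-sparse best linear predictor from $n$ labeled and $N$ unlabeled observations under model misspecification. The current benchmark is the two-term rate of Deng, Ning, Zhao and Zhang, in which the error due to misspecification vanishes as $N$ grows. We prove that this rate is in general unattainable on the interaction and additive classes for which it was proposed. Even with a known, bounded and isotropic design, unlabeled data reduce the minimax squared error by at most a factor of order $\log s$. We then determine the sharp rate over conditional mean models of a given size. It has a third term, free of $N$, which measures the misspecification carried by a small subpopulation. A safe estimator attains this rate when the outcome has only two moments. We thereby obtain the optimal rate for aggregating any number of semi-supervised estimators, and a necessary and sufficient condition for unlabeled data to improve the minimax rate.

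**Key Words:** High dimensionality; minimax rate; model aggregation; model misspecification; multiplier inequality; semi-supervised learning.

## 1 Introduction

In studies built on electronic health records, covariates are recorded for every patient, while a validated outcome exists only for the few whose charts have been reviewed. Semi-supervised estimation asks how far the other records can make up for the missing outcomes.

We observe $n$ i.i.d. copies of $(X,Y)$ and $N$ further copies of the centered vector $X\in\mathbb R^p$, where
$$Y=f(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\qquad \mathbb E\epsilon^2=\sigma^2 .$$
The target is $\theta^*=\arg\min_\theta\mathbb E(Y-X^T\theta)^2$, which has at most $s$ nonzero entries. Write
$$g(X)=f(X)-X^T\theta^*,\qquad \Phi^2=\mathbb E g(X)^2,\qquad k=s\log(ep/s).$$
Supervised estimators have squared error of order $(\sigma^2+\Phi^2)k/n$. For sparse interaction and sparse additive $f$, Deng et al. (2024) proved the semi-supervised lower bound
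$$\frac{\sigma^2k}{n}+\frac{\Phi^2k}{n+N}.\tag{1}$$
They attained it, with $\log p$ in place of $\log(ep/s)$, under the hypothesis that $f$ is estimated with error $o(\sigma)$. They concluded that (1) is the minimax rate on these classes, so that enough unlabeled data remove the cost of misspecification. They also aggregated two semi-supervised estimators and asked whether a growing number can be aggregated.

We first show that (1) is not the minimax rate. On both classes, and for every $N$, the risk is at least of order $(\sigma^2+\Phi^2/\log s)k/n$. If $f$ may have $k$ terms, the logarithm disappears and a supervised estimator is rate optimal. The reason is that $g$ can be concentrated on a subpopulation with too few labels to identify it.

Second, we find the correct rate. Define the *misspecification profile*
$$\Psi_P(u)=\sup\{\mathbb E[g(X)^2\varphi(X)]:\ 0\le\varphi\le1,\ \mathbb E\varphi(X)\le u\},\qquad u\ge0 .$$
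This is the part of $\Phi^2$ carried by the worst subpopulation of mass $u$. Suppose that one of $M$ candidate conditional mean models has prediction error at most $\tau^2$, and that $\Psi_P\le\Psi$. In the worst case over the candidates, the minimax risk is of exact order
$$\boxed{\ \frac{\tau^2k}{n}+\frac{\Psi(1)\,k}{n+N}+\frac{k\wedge\log(nM)}{n}\,\Psi\Big(\frac{\log M}{n}\Big).\ }\tag{2}$$
This holds for all $M\ge2$, $N\ge 0$ and $\tau\ge0$, and for every concave profile $\Psi$.

Third, we construct safe estimators that attain (2) without knowing $\tau$ or $\Psi$. We also cover infinite models of finite pseudo-dimension. We do not assume that $f$ can be estimated consistently, and consistency turns out to be unnecessary for attaining (1).

### 1.1 Related work

Efficiency gains from unlabeled data in low dimension were developed by Chakrabortty and Cai (2018), Zhang et al. (2019), Azriel et al. (2022) and Xu et al. (2025). For a fixed distribution, $\Psi_P(u)\to0$ as $u\to0$, so the third term of (2) is invisible in fixed-distribution asymptotics.

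In high dimension, Bellec et al. (2018) obtained semi-supervised lasso bounds of the supervised order. Chen and Zhang (2023) and Ying et al. (2026) studied inference on linear functionals of $\theta^*$. For a scalar coefficient in a partially linear model, Gu et al. (2026) and Hu and Simchi-Levi (2026) gave lower bounds in terms of the errors of a nuisance class. The closest work is Deng et al. (2024), whose modified loss we use. Our formulation of optimal aggregation follows Tsybakov (2003).

Our proofs borrow several ideas. Hiding the hard part of a problem on a rare event is classical in learning theory (Ehrenfeucht et al., 1989), and one construction uses the soft covering idea of Wyner (1975). Lemma 4 adapts the majority-of-three argument of Aden-Ali et al. (2024), which Høgsgaard et al. (2026) applied to noiseless regression. Lemma 2 is a second-moment counterpart of the multiplier inequality of Mendelson (2016), which requires more than two moments. It rests on a comparison theorem of van Handel (2025).

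### 1.2 Organization of the paper

Section 2 states the lower bounds. Section 3 constructs the safe estimator, and Section 4 treats aggregation. The Supplementary Materials contain the proofs and a discussion.

### 1.3 Notations

Let $\Sigma=\mathrm{Cov}(X)$ and $\|v\|_\Sigma^2=v^T\Sigma v$. For a function $h$, let $\|h\|_\alpha=(\mathbb E|h(X)|^\alpha)^{1/\alpha}$. The average over a sample $D$ is $\mathbb P_D$, and $I$ denotes mutual information. A *random sign* is uniform on $\{-1,1\}$, and $\mathrm{sgn}(0)=0$. The pseudo-dimension of a class $\mathcal H$ is the VC dimension of the sets $\{(x,t):h(x)>t\}$, $h\in\mathcal H$. It is at most $\log_2|\mathcal H|$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $C_{\min}$ and $\alpha$ below.

## 2 Minimax Lower Bounds for Semi-Supervised Estimation

**Assumption 1.** We have $4\le s\le n\le p$ and $k\log n\le c_0n$ for a sufficiently small constant $c_0$.

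In particular, $n$ is large and $k\ge\log n$.

**Assumption 2.** For fixed $K\ge2$ and $C_{\min}\in(0,1]$:

- (A1) $\mathbb EX=0$, $\Lambda_{\min}(\Sigma)\ge C_{\min}$, and $\mathbb E\exp(v^T\Sigma^{-1/2}X)\le\exp(K^2\|v\|_2^2/2)$ for all $v$.
- (A2) $\mathbb EY^2<\infty$ and $\|\theta^*\|_0\le s$.

The minimax risk $\mathcal R(\mathcal P)$ of a class of distributions is the infimum of those $t$ for which some estimator satisfies $\sup_{P\in\mathcal P}\mathbb P(\|\hat\theta-\theta^*\|_2^2>t)\le1/10$.

We begin with the two models of Deng et al. Let $\bar s\ge s$. The class $\mathcal F_{\rm pairwise}$ consists of linear combinations of at most $\bar s$ monomials $x_j$ and $x_jx_l$, $j\le l$. The class $\mathcal F_{\rm additive}$ consists of sums of at most $\bar s$ smooth univariate functions. As in their lower bound, these include all multiples of $x_j$ and $x_j^2$.

For $\alpha\in[2,\infty)$, let $\mathcal P^{\rm pairwise}_{\Phi,\sigma,\alpha}$ contain the distributions that satisfy Assumption 2 and
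$$f\in\mathcal F_{\rm pairwise},\quad \mathbb Ef(X)=0,\quad\|g\|_\alpha\le\Phi,\quad\Sigma=I_p,\quad\|X\|_\infty\le2,$$
with $\epsilon\sim N(0,\sigma^2)$ independent of $X$. Define $\mathcal P^{\rm additive}_{\Phi,\sigma,\alpha}$ likewise. For $\alpha=2$ these are subsets of the classes of Deng et al., and they meet the design assumptions of their upper bound.

**Theorem 1.** *Suppose Assumption 1 holds. Let $m=(\bar s\wedge n)\vee(k/\log s)$ and*
$$\Delta^2=\frac{\sigma^2k}{n}+\Phi^2\,\frac{k\wedge m}{n}\Big(\frac mn\Big)^{1-2/\alpha}.$$
*For every $N$ and every $1\le q\le\infty$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P^{\rm pairwise}_{\Phi,\sigma,\alpha}}\mathbb P\big(\|\hat\theta-\theta^*\|_q\ge c\,s^{1/q-1/2}\Delta\big)\ge\frac12 .$$
*The same bound holds on $\mathcal P^{\rm additive}_{\Phi,\sigma,\alpha}$. Both remain true when the distribution of $X$ is known.*

**Remark 1.** For $\alpha=2$ we have $\Delta^2\ge(\sigma^2+\Phi^2/\log s)k/n$. Consider the leading example of Deng et al., where $\Phi^2\asymp s$ and $\sigma\asymp1$. Once $N\ge ns$, our bound exceeds (1) by a factor of order at least $s/\log s$.

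Their two theorems are not contradicted. What fails on these classes is the hypothesis that $f$ can be estimated with error $o(\sigma)$. The results they cite for it need conditions on the joint law of the nonlinear features, and regularity of $X$ does not imply those conditions.

We now turn to general models. Call $\Psi:[0,\infty)\to[0,\infty)$ a *profile* if it is concave, nondecreasing and constant on $[1,\infty)$. Each $\Psi_P$ is a profile, and each profile satisfies
$$\Psi(au)\ge a\Psi(u),\qquad 0\le a\le1.\tag{3}$$
By Hölder's inequality, $\|g\|_\alpha\le\Phi$ implies $\Psi_P(u)\le\Phi^2(u\wedge1)^{1-2/\alpha}$.

For a class $\mathcal H$ of conditional mean models, let $\mathcal P(\mathcal H,\tau,\Psi)$ contain the distributions that satisfy Assumption 2 and
$$\inf_{h\in\mathcal H}\mathbb E(Y-h(X))^2\le\tau^2,\qquad\Psi_P(u)\le\Psi(u)\ \text{ for }1/n\le u\le1 .$$

**Theorem 2.** *Suppose Assumption 1 holds. For all integers $M\ge2$ and $N\ge0$, all $\tau\ge0$ and every profile $\Psi$, there is a class $\mathcal H$ with $|\mathcal H|\le M$ such that $\mathcal R(\mathcal P(\mathcal H,\tau,\Psi))$ is at least a constant multiple of (2).*

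**Remark 2.** The third term is obtained with a known design $X\sim N(0,I_p)$, noiseless labels and $f\in\mathcal H$. Thus it requires neither an unusual design nor an incorrect conditional mean model.

## 3 Optimal and Safe Semi-Supervised Estimator

### 3.1 Motivation and the key step

Split the labeled data into disjoint folds $D_0,\dots,D_6$ of size $n_0=\lfloor n/7\rfloor$. For $j=5,6$, let $\tilde D_j$ consist of the covariates in $D_j$ and a separate half of the unlabeled data. Given an imputation $h$, the modified loss of Deng et al. is
$$Q_j(\theta;h)=\mathbb P_{\tilde D_j}\big(h(X)-X^T\theta\big)^2-2\,\mathbb P_{D_j}\big[(Y-h(X))X^T\theta\big].$$
The labeled data contribute $\mathbb E(Y-h(X))^2k/n$ to the squared error of its sparse minimizer.

A least squares fit in a class of pseudo-dimension $d$ can be arbitrarily wrong on a set of small mass, and the labeled data cannot reveal this. We therefore control the mass and the size of these errors separately. Taking the median of three fits reduces the mass to order $d/n$. Clipping at a quantile of the linear residuals then reduces the cost to $\Psi_P(d/n)$.

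### 3.2 Construction of the estimator

Let $\mathcal H$ have pseudo-dimension at most $d\ge1$. We assume that the least squares fits below exist and that the relevant suprema are measurable. This holds for finite classes and for finite unions of finite-dimensional spaces.

1. Let $\tilde\theta$ minimize $\mathbb P_{D_0}(Y-X^T\theta)^2$ subject to $\|\theta\|_0\le s$. Set $\ell(x)=x^T\tilde\theta$ and $\mathcal H^+=\mathcal H\cup\{\ell\}$.
2. For $j=1,2,3$, let $\hat h_j$ minimize $\mathbb P_{D_j}(Y-h(X))^2$ over $\mathcal H^+$. Let $\hat h$ be their pointwise median.
3. Let $T$ be the $d$-th largest value of $|Y-\ell(X)|$ in $D_4$, with $T=0$ if $d>n_0$. Set $\hat f=\ell+[\hat h-\ell]_T$, where $[\cdot]_T$ is the projection onto $[-T,T]$.
4. Let $\hat\theta_S$ minimize $Q_6(\theta;\hat f)$ subject to $\|\theta\|_0\le s$.

### 3.3 Theoretical property of the estimator

In Theorems 3 and 4, $\sigma^2$ and $\Phi^2=\Psi_P(1)$ are the values under the true distribution. Let $G_{\mathcal H}=\inf_{h\in\mathcal H}\|f-h\|_2$.

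**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For each $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cn}$,*
$$\|\hat\theta_S-\theta^*\|_\Sigma^2\le C_\delta\Big\{\frac{(\sigma^2+G_{\mathcal H}^2\wedge\Phi^2)k}{n}+\frac{\Phi^2k}{n+N}+\frac kn\,\Psi_P\Big(\frac dn\Big)\Big\}.$$

The right side is never of larger order than $(\sigma^2+\Phi^2)k/n$. Hence $\hat\theta_S$ is safe in the sense of Deng et al., however poor $\mathcal H$ is. Theorem 2 with $M=2^d$ shows that the bound is optimal over classes of pseudo-dimension $d$ whenever $d\ge k$.

**Corollary 1.** *Under Assumption 1, with $\Delta$ as in Theorem 1,*
$$\Delta^2+\frac{\Phi^2k}{n+N}\ \lesssim\ \mathcal R(\mathcal P^{\rm pairwise}_{\Phi,\sigma,\alpha})\ \lesssim\ \frac{\sigma^2k}n+\frac{\Phi^2k}{n+N}+\frac{\Phi^2k}{n}\Big(1\wedge\frac{\bar s\log p}{n}\Big)^{1-2/\alpha}.$$
*Suppose that $\alpha=2$ and that either $\bar s\ge k$ or $s=O(1)$. Then the minimax risk on both the pairwise and the additive class is of order $(\sigma^2+\Phi^2)k/n$ for every $N$.*

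**Remark 3.** The two bounds differ by a factor of order at most $(\log s)(\log p)^{1-2/\alpha}$. Let $\bar s\asymp s\asymp\Phi^2$, $\sigma\asymp1$ and $N\ge ns$. Up to logarithms, (1) is then attainable exactly when $s\lesssim n^{(\alpha-2)/(2\alpha-2)}$. No finite number of moments extends this range beyond $\sqrt n$.

**Remark 4.** The squared error bound of Deng et al. contains the factor $\max_i\|X_i\|_\infty^2$, which diverges for Gaussian designs. Lemma 2 removes this factor and gives $\log(ep/s)$ in place of $\log p$.

## 4 Aggregation of Many Semi-Supervised Estimators

Let $\mathcal H$ have at most $M\ge2$ elements, and take $d=\lfloor\log_2M\rfloor$. When $\log M\ll k$, it is better to use $\hat f$ only to choose among estimators. For each $h\in\mathcal H^+$, let $\hat\theta_h$ minimize $Q_5(\theta;h)$ subject to $\|\theta\|_0\le s$. Define
$$\hat\theta_A=\arg\min\big\{Q_6(\theta;\hat f):\ \theta\in\{\hat\theta_h:h\in\mathcal H^+\}\big\}.$$

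**Theorem 4.** *Suppose Assumptions 1 and 2 hold. For each $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cn}$,*
$$\|\hat\theta_A-\theta^*\|_\Sigma^2\le C_\delta\Big\{\frac{(\sigma^2+G_{\mathcal H}^2\wedge\Phi^2)k}{n}+\frac{\Phi^2k}{n+N}+\frac{k\wedge\log(nM)}{n}\,\Psi_P\Big(\frac{\log M}n\Big)\Big\}.$$
*Consequently, $\sup_{|\mathcal H|\le M}\mathcal R(\mathcal P(\mathcal H,\tau,\Psi))$ is of the exact order (2).*

Setting $N=0$ in (2) gives the supervised rate $(\tau^2+\Psi(1))k/n$. Comparing the two yields the following criterion.

**Corollary 2.** *Along any sequence satisfying Assumption 1 with $\Psi(1)>0$, the minimax risk in Theorem 4 is of smaller order than its value at $N=0$ if and only if*
$$\frac Nn\to\infty,\qquad\frac{\tau^2}{\Psi(1)}\to0,\qquad\Big(1\wedge\frac{\log(nM)}k\Big)\frac{\Psi(n^{-1}\log M)}{\Psi(1)}\to0 .$$

**Remark 5.** The last condition can hold because the misspecification is spread out, or because there are few candidates. In the second case $f$ need not be estimable at all. Take $M=2$ and $\Psi\equiv\Phi^2$. In Step 4 of the proof of Theorem 2, every estimator of $f$ has error of order $\Phi$ with probability bounded away from zero. Yet the third term of (2) is dominated by the first whenever $\Phi^2\log n\lesssim\tau^2k$.

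**Remark 6.** Let $\Psi\equiv\Phi^2\asymp s\to\infty$, $\tau\asymp1$, $p\ge s^2$ and $N\ge ns$. Then aggregation preserves the rate of the best candidate if and only if $\log M\lesssim\log p$. In their leading example, the answer to the question of Deng et al. is therefore that polynomially many estimators can be combined at no cost, and in general no more.

## Supplementary Materials

### S.1 Preliminary Lemmas

We repeatedly use a standard consequence of (A1). For any random variable $\varphi\in[0,1]$ with $\mathbb E\varphi\le u\le1$,
$$\mathbb E[(X^Tv)^2\varphi]\le C\|v\|_\Sigma^2\,u\log(e/u).\tag{S.1}$$

Let $s_0=\lfloor s/4\rfloor$ and $p_0=\lfloor p/6\rfloor$. By Lemma 4.10 of Massart (2007), there is a set $\mathcal W\subset\{0,s_0^{-1/2}\}^{p_0}$ of unit vectors such that $\log|\mathcal W|\ge ck$ and any two elements differ in more than $s_0/2$ coordinates. Fano's inequality then gives the following.

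**Lemma 1.** *Let $w$ be uniform on $\mathcal W'\subseteq\mathcal W$, and let $\theta^*$ equal $\lambda w$ padded with zeros. Suppose $I(w;\mathrm{data})+\log2\le\frac14\log|\mathcal W'|$. Then every estimator has $\|\hat\theta-\theta^*\|_q\ge c\lambda s^{1/q-1/2}$ with probability at least $3/4$.*

For a subset $\mathcal V$ of the Euclidean unit ball, put $\|z\|_{\mathcal V}=\sup_{v\in\mathcal V}|v^Tz|$. Put $\gamma(\mathcal V)=\mathbb E\|\Gamma\|_{\mathcal V}$, where $\Gamma\sim N(0,I_p)$.

**Lemma 2 (Multiplier inequality).** *Let $\mathbb Ee^{v^TZ}\le e^{K^2\|v\|_2^2/2}$ for all $v$. Let $\xi$ be square integrable and arbitrarily dependent on $Z$. For $n\ge2$ i.i.d. copies of $(\xi,Z)$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi_iZ_i-\mathbb E\xi Z\Big\|_{\mathcal V}\le C(\mathbb E\xi^2)^{1/2}\,\frac{\gamma(\mathcal V)+\sqrt{\log n}}{\sqrt n}.$$

*Proof.* We use two known results.

- There is a universal $c_*$ such that $Z$ can be coupled with $\Gamma\sim N(0,I_p)$ so that $Z=c_*K\,\mathbb E(\Gamma\mid Z)$ (van Handel, 2025, Corollary 1.2).
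- Any law $\nu$ can be coupled with $N(0,I_p)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|N(0,I_p))$ (Talagrand, 1996).

Assume $\mathbb E\xi^2=1$. Let $\bar\xi$ be the least $2^j$, $j\ge0$, with $2^j\ge|\xi|$. Then $\mathbb E\bar\xi^2\le5$, and so $\pi_j:=\mathbb P(\bar\xi=2^j)\le5\cdot4^{-j}$. Choose $\Gamma$ as above, conditionally independent of $\xi$ given $Z$. Let $\varepsilon_i$ be independent random signs. Symmetrization, the contraction principle and Jensen's inequality bound the left side by
$$\frac2n\mathbb E\Big\|\sum_i\varepsilon_i\bar\xi_iZ_i\Big\|_{\mathcal V}\le\frac Cn\mathbb E\Big\|\sum_i\varepsilon_i\bar\xi_i\Gamma_i\Big\|_{\mathcal V}.$$

Given $\bar\xi=2^j$, the law of $\Gamma$ has density at most $1/\pi_j$ with respect to $N(0,I_p)$. We may therefore write $\Gamma=\Gamma'+H$, where $\Gamma'\sim N(0,I_p)$ is independent of $\bar\xi$ and
$$\mathbb E(\|H\|_2^2\mid\bar\xi=2^j)\le2\log(1/\pi_j).$$
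The Gaussian part satisfies $\mathbb E\|\sum_i\varepsilon_i\bar\xi_i\Gamma_i'\|_{\mathcal V}\le\sqrt{5n}\,\gamma(\mathcal V)$.

For the remainder we use $\|\cdot\|_{\mathcal V}\le\|\cdot\|_2$. Let $J$ indicate that $\bar\xi$ takes a value with $\pi_j<n^{-2}$. By orthogonality of the signs,
$$\mathbb E\Big\|\sum_i\varepsilon_i\bar\xi_iH_i(1-J_i)\Big\|_2^2\le20\,n\log n.$$
If $\pi_j<n^{-2}$, then $\pi_j\log(1/\pi_j)\le4\pi_j^{3/4}\le4n^{-1}(5\cdot4^{-j})^{1/4}$. Summing over $j$ gives $\mathbb E[\|H\|_2^2J]\le C/n$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb E\Big\|\sum_i\varepsilon_i\bar\xi_iH_iJ_i\Big\|_2\le n\,\mathbb E[\bar\xi\|H\|_2J]\le C\sqrt n.$$
Adding the three bounds proves the lemma. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Fix $h$ with $\tau_h^2=\mathbb E(Y-h(X))^2<\infty$. Let $\Theta$ be the set of all $s$-sparse vectors or a fixed finite subset of it, and put $\kappa=k\wedge\log(n|\Theta|)$. With probability at least $1-\delta-Ce^{-cn}$, a minimizer $\hat\theta$ of $Q_j(\cdot\,;h)$ over $\Theta$ satisfies*
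$$\|\hat\theta-\theta^*\|_\Sigma^2\le C\min_{\theta\in\Theta}\|\theta-\theta^*\|_\Sigma^2+\frac C{\delta^2}\Big\{\frac{\tau_h^2\kappa}n+\frac{\Phi^2\kappa}{n+N}+\frac{\log n}{n}\Psi_P\Big(\frac1n\Big)\Big\}.$$

*Proof.* Since $\mathbb E[X(Y-X^T\theta^*)]=0$,
$$Q_j(\theta^*+v;h)-Q_j(\theta^*;h)=\mathbb P_{\tilde D_j}(X^Tv)^2-2v^Tz,$$
where
$$z=(\mathbb P_{D_j}-\mathbb E)[(Y-h(X))X]+(\mathbb P_{\tilde D_j}-\mathbb E)[(h(X)-X^T\theta^*)X].$$
Apply sub-Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1) with a union bound over supports. With probability at least $1-Ce^{-cn}$, the quadratic term lies between $\frac12\|v\|_\Sigma^2$ and $\frac32\|v\|_\Sigma^2$ for all $2s$-sparse $v$.

Let $\mathcal V$ consist of the vectors $\Sigma^{1/2}(\theta-\theta^*)/\|\theta-\theta^*\|_\Sigma$, $\theta\in\Theta\setminus\{\theta^*\}$. Put $\zeta=\|\Sigma^{-1/2}z\|_{\mathcal V}$. On the above event, every $\theta\in\Theta$ satisfies
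$$\tfrac12\|\hat\theta-\theta^*\|_\Sigma^2-2\zeta\|\hat\theta-\theta^*\|_\Sigma\le\tfrac32\|\theta-\theta^*\|_\Sigma^2+2\zeta\|\theta-\theta^*\|_\Sigma.$$
Hence $\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\|\theta-\theta^*\|_\Sigma^2+\zeta^2$.

The set $\mathcal V$ has at most $|\Theta|$ points and lies in $\binom p{2s}$ subspaces of dimension $2s$. Thus $\gamma(\mathcal V)^2+\log n\lesssim\kappa$. The two multipliers in $z$ have $L_2$ norms at most $\tau_h$ and $\tau_h+\Phi$. With $N_0=|\tilde D_j|\asymp n+N$, Lemma 2 gives
$$(\mathbb E\zeta)^2\lesssim\frac{\tau_h^2\kappa}{n}+(\tau_h^2+\Phi^2)\frac{\kappa+\log N_0}{N_0}.$$
Considering $N_0\le n^2$ and $N_0>n^2$ separately shows that $(\log N_0)/N_0\le2(\log n)(N_0^{-1}+n^{-2})$. Also, $\Phi^2/n\le\Psi_P(1/n)$ by (3). Markov's inequality finishes the proof. ∎

**Lemma 4.** *Let a fixed class $\mathcal G$ have pseudo-dimension at most $d\ge1$. Let $\hat h$ be the median of three least squares fits over $\mathcal G$, computed on independent samples of size $n_0$. For a new observation $(X,Y)$ and any fixed $L\ge0$,*
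$$\mathbb E\big[(Y-\hat h(X))^2\wedge L^2\big]\le C\inf_{h\in\mathcal G}\mathbb E(Y-h(X))^2+CL^2d/n_0.$$

*Proof.* Fix $t>0$ and let $E_h=\{(x,y):|y-h(x)|>t\}$. Let $\hat h_1$ be the fit on the first sample $D$, and put $a(t)=\mathbb E\,\mathbb P_D(E_{\hat h_1})$. Then
$$\int_0^\infty2t\,a(t)\,dt=\mathbb E\,\mathbb P_D(Y-\hat h_1(X))^2\le\inf_{h\in\mathcal G}\mathbb E(Y-h(X))^2.\tag{S.2}$$

We claim that every fixed set $\mathcal S$ with $P(\mathcal S)=\mu$ satisfies
$$\mathbb E\sup_{h\in\mathcal G}(P-2\mathbb P_D)(E_h\cap\mathcal S)\le\frac{9d}{n_0}\log\Big\{e\Big(1+\frac{n_0\mu}d\Big)\Big\}.\tag{S.3}$$
We use offset symmetrization, as in Liang et al. (2015). Replace $P$ by the average over an independent sample $D'$, and write
$$\mathbb P_{D'}-2\mathbb P_D=\tfrac32(\mathbb P_{D'}-\mathbb P_D)-\tfrac12(\mathbb P_{D'}+\mathbb P_D).$$
This bounds the left side of (S.3) by $n_0^{-1}\mathbb E\max_b\sum_i(3\varepsilon_i-1)b_i$, where $b$ ranges over the $0$–$1$ patterns of the sets $E_h\cap\mathcal S$ on $D$. Since $\mathbb E\exp\{\frac29(3\varepsilon_i-1)\}\le1$, the conditional expectation of the maximum is at most $9/2$ times the logarithm of the number of patterns.

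Each $E_h$ is a union of two sets drawn from families of VC dimension at most $d$. If $\nu$ sample points lie in $\mathcal S$, Sauer's lemma allows at most $\{e(1+\nu/d)\}^{2d}$ patterns. Jensen's inequality now proves (S.3).

Let $\chi(x,y)=\mathbb P\{(x,y)\in E_{\hat h_1}\}$. For $i\ge0$, put
$$\mathcal S_i=\{2^{-i-1}<\chi\le2^{-i}\},\qquad z_i=2^{-i}P(\mathcal S_i)\,n_0/d.$$
Since $2^{-i-1}P(\mathcal S_i)\le\mathbb EP(E_{\hat h_1}\cap\mathcal S_i)$, inequality (S.3) gives
$$z_i/2\le2a(t)n_0/d+9(1+i)+9\log(1+z_i).$$
Hence $z_i\le C\{a(t)n_0/d+1+i\}$. The median errs by more than $t$ only if two of the three fits do. Therefore
$$\mathbb P(|Y-\hat h(X)|>t)\le3\,\mathbb E\chi(X,Y)^2\le\frac{3d}{n_0}\sum_{i\ge0}2^{-i}z_i\le C\{a(t)+d/n_0\}.$$
Multiply by $2t$, integrate over $[0,L]$ and use (S.2). ∎

### S.2 Proof of Theorem 1

*The design.* Let $b=\lfloor(\bar s\wedge n)/4\rfloor$. Let $B\sim\mathrm{Bernoulli}(\mu)$, and let $V\in\{\pm1\}^{p_0}$ and $S\in\{\pm1\}^b$ consist of random signs, all independent. For each of the $p_0+b$ entries $\xi$ of $(V,S)$, take two new random signs $\eta^+,\eta^-$ and set
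$$Z_\xi^\pm=\eta^\pm\sqrt{1\pm B\xi/2},\qquad\text{so that}\qquad(Z^+_\xi)^2-(Z_\xi^-)^2=B\xi .$$
Let $X$ consist of $V$, all the $Z_\xi^\pm$, and enough further random signs to reach dimension $p$. This is possible because $3p_0+2b\le p$.

Then $\mathbb EX=0$, $\Sigma=I_p$ and $\|X\|_\infty\le\sqrt{3/2}$. Conditioning first on $(B,V,S)$ gives $\mathbb Ee^{v^TX}\le e^{3\|v\|_2^2/4}$, so (A1) holds.

*The conditional means.* For $w\in\mathcal W$, $a\in\mathbb R^b$ and $0<\rho\le1$, let
$$f_{w,a}(X)=AB\,(\rho\,w^TV+a^TS),\qquad A=c\,\Phi\mu^{-1/\alpha}.$$
This is a linear combination of at most $2s_0+2b\le\bar s$ squared covariates, so it belongs to both model classes. Its mean is zero. Its projection is $\theta^*=A\mu\rho\,w$, supported on the coordinates of $V$. If $\|a\|_2^2\le20$, Khintchine's inequality gives
$$\|g\|_\alpha\le CA(\mu^{1/\alpha}+\mu)\le\Phi.$$

Below, $n_B$ is the number of labeled observations with $B=1$, and $c_1$ is a small constant. The design does not depend on $(w,a)$. To bound the information about $w$, we may thus condition on the design and reveal the noiseless values $f_{w,a}(X_i)$.

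*Step 1.* Take $a=0$, $\rho=1$ and $\mu=c_1k/(n\log s)$. Given the design, the noiseless values have at most $(s_0+1)^{n_B}$ configurations. Hence
$$I(w;\mathrm{data})\le n\mu\log s=c_1k.$$
Lemma 1 applies with $\lambda^2=A^2\mu^2\asymp\Phi^2\mu^{2-2/\alpha}$. This is the second term of $\Delta^2$ with $m$ replaced by $k/\log s$.

*Step 2.* Take $\mu=c_1b/n$ and $\rho^2=1\wedge(k/b)$. Draw $a\sim N(0,I_b/b)$ independently of $w$. Let $\mathbf V$ and $\mathbf S$ be the matrices formed by the $n_B$ labeled rows with $B=1$. Define
$$\mathcal E=\{n_B\le20c_1b,\ \ \mathbf S\mathbf S^T\succeq(b/4)I\},$$
where the second condition is vacuous if $n_B=0$. Given $n_B\ge1$, the least singular value of $\mathbf S^T$ is at least $\sqrt b-C\sqrt{n_B}$ with probability at least $1-2e^{-9}$ (Vershynin, 2018, Theorem 4.6.1). Together with Markov's inequality, this gives $\mathbb P(\mathcal E)\ge0.94$ for small $c_1$.

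Given $w$ and the design, the noiseless values on these rows have law $N(A\rho\mathbf Vw,\,A^2\mathbf S\mathbf S^T/b)$. On $\mathcal E$, its Kullback–Leibler divergence from the centered law with the same covariance is at most $2\rho^2\|\mathbf Vw\|_2^2$.

Condition on any value of $(B_i,S_i)_{i\le n}$ in $\mathcal E$ and average over $\mathbf V$. The conditional information about $w$ is at most $2\rho^2n_B\le40c_1k$. Lemma 1 applies with
$$\lambda^2=A^2\mu^2\rho^2\asymp\Phi^2\Big(\frac bn\Big)^{1-2/\alpha}\frac{k\wedge b}{n}.$$
The prior probability of $\|a\|_2^2>20$ is at most $0.05$. The worst-case error probability within the class is therefore at least $0.94\cdot0.75-0.05>1/2$. This gives the second term of $\Delta^2$ with $m$ replaced by $\bar s\wedge n$.

*Step 3.* If $\sigma>0$, take $f=\lambda w^TV$ with $\lambda^2=c_1\sigma^2k/n$. Then $g=0$ and $I(w;\mathrm{data})\le n\lambda^2/(2\sigma^2)\le c_1k$, so Lemma 1 applies.

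The largest of the three values of $\lambda^2$ is of order $\Delta^2$. ∎

### S.3 Proof of Theorem 2

It suffices to obtain each term of (2) with some class $\mathcal H$. Write $V=(X_3,\dots,X_{p_0+2})$.

*Step 1: the first term.* Let $\mathcal H=\{0\}$, $X\sim N(0,I_p)$, $\epsilon\sim N(0,\tau^2/2)$ and $f=\lambda w^TV$, where $\lambda^2=c_1\tau^2k/n$. Then $g=0$, $\mathbb EY^2\le\tau^2$ and $I(w;\mathrm{data})\le c_1k$. Apply Lemma 1.

In Steps 2–4 we have $\epsilon=0$, $f\in\mathcal H$ and $\Sigma=I_p$. For some indicator $B$ with mean $\mu$, we also have
$$|f|\le AB,\qquad A^2\mu=c\,\Psi(\mu),\qquad\|\theta^*\|_2^2\le A^2k/n.$$
These conditions place the distribution in $\mathcal P(\mathcal H,\tau,\Psi)$. Indeed, $\Psi_P(u)\le\|g\|_2^2\le\|f\|_2^2\le A^2\mu$. For $1/n\le u\le1$, (S.1) and Assumption 1 also give
$$\Psi_P(u)\le2A^2u+CA^2(k/n)\,u\log(en)\le CA^2u.$$
Thus $\Psi_P(u)\le CA^2(u\wedge\mu)\le\Psi(u)$ by (3), once $c$ is small.

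*Step 2: the second term.* We use a bounded version of the design perturbation of Deng et al. Let $\mu=1$, $f(x)=Ax_1x_2$ and $\mathcal H=\{f\}$. Relative to the uniform law on $\{\pm1\}^p$, let $X$ have density
$$1+\rho\,x_1x_2\,\mathrm{sgn}(w^Tv),\qquad\rho^2=c_1k/(n+N).$$
Deleting either $X_1$ or $X_2$ leaves independent random signs, and $\mathbb EX_1X_2=0$. So $\Sigma=I_p$. Separating $X_2$ from the other coordinates by Cauchy–Schwarz gives (A1).

By symmetry, $\theta^*=A\rho\,(\mathbb E|w^TV|)\,w$. The factor $\mathbb E|w^TV|$ does not depend on $w$ and lies in $[3^{-1/2},1]$. Each observation has divergence at most $\rho^2$ from the uniform law, and the labels add no information. Hence $I(w;\mathrm{data})\le c_1k$, and Lemma 1 gives risk $\gtrsim A^2\rho^2\asymp\Psi(1)k/(n+N)$.

In the last two steps, $X\sim N(0,I_p)$ and $B=1\{|X_1|>t\}$, where $t$ is chosen so that $\mathbb EB=\mu$.

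*Step 3: the third term for $M\ge n$.* Put
$$\kappa=k\wedge\log M,\qquad L=\lfloor\sqrt M\rfloor,\qquad\mu=\frac14\Big(1\wedge\frac{\log M}n\Big),\qquad\rho^2=\frac{c_1\kappa}{n\mu}\le4c_1 .$$
Choose $\mathcal W'\subseteq\mathcal W$ of size $|\mathcal W|\wedge L$, so that $\log|\mathcal W'|\gtrsim\kappa$. By partitioning the real line, construct functions $\omega_1,\dots,\omega_L$ such that the $\omega_l(X_2)$ are independent, take values $\pm1$ and have mean $\rho$. Let $\mathcal H$ consist of the at most $M$ functions
$$f_{w,l}(X)=AB\,\omega_l(X_2)\,\mathrm{sgn}(w^TV),\qquad w\in\mathcal W',\quad l\le L.$$
The projection of $f_{w,l}$ is $\theta^*=\sqrt{2/\pi}\,A\mu\rho\,w$.

Draw $(w,l)$ uniformly. Given $w$ and the design, let $\pi_w$ be the law of the signs of the $n_B$ labels with $B=1$. Compare $\pi_w$ with the uniform law, and let $l'$ be an independent copy of $l$. By Jensen's inequality,
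$$\begin{aligned}I(w;\mathrm{data})&\le\log\mathbb E\Big[2^{n_B}\sum_y\pi_w(y)^2\Big]\\&=\log\mathbb E\prod_{i=1}^n\{1+B_i\,\omega_l(X_{i2})\,\omega_{l'}(X_{i2})\}\\&\le\log\{L^{-1}(1+\mu)^n+(1+\mu\rho^2)^n\}\le\log2+c_1\kappa .\end{aligned}$$
The last step uses $e^{n\mu}\le M^{1/4}\le L$. Since $\kappa\ge\log n$ is large, Lemma 1 gives risk $\gtrsim A^2\mu^2\rho^2\asymp\Psi(\mu)\kappa/n$. By (3), this is of the order of the third term.

*Step 4: the third term for $2\le M<n$.* Here $k\wedge\log(nM)\asymp\log n$. Let $d=\lfloor\log_2M\rfloor$ and $\mu=d/(20n)$, so that $t^2\gtrsim\log n$. Split the line into intervals $J_1,\dots,J_d$ of equal Gaussian mass. Let $\mathcal H$ consist of
$$f_\omega(X)=AB\,\mathrm{sgn}(X_1)\sum_{j=1}^d\omega_j1\{X_2\in J_j\},\qquad\omega\in\{\pm1\}^d.$$
Only the first coordinate of $\theta^*$ can be nonzero. It equals $(A\beta/d)\sum_j\omega_j$, where $\beta=\mathbb E[|X_1|B]\ge t\mu$. Also $\|\theta^*\|_2^2\le A^2\mu\le A^2k/n$.

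Draw $\omega$ uniformly. By Markov's inequality, $n_B<d/2$ with probability at least $0.9$. In that case $d'>d/2$ of the intervals contain no labeled point with $B=1$. Given the data, their signs remain independent and uniform.

A sum of $d'$ random signs has atoms spaced by $2$, each of mass at most $\frac12\wedge d'^{-1/2}$. It therefore lies within $\sqrt{d'}/4$ of any given point with probability at most $3/4$. So with probability at least $0.9/4>1/10$, every estimator has squared error at least
$$\frac{A^2t^2\mu^2}{32d}\gtrsim\frac{\log n}{n}\Psi(\mu)\gtrsim\frac{\log n}n\Psi\Big(\frac{\log M}n\Big).\qquad∎$$

### S.4 Proof of Theorem 3

Constants in this proof and the next may depend on $\delta$, which we divide among finitely many events.

Without unlabeled data, the modified loss equals the least squares loss up to a constant, for every $h$. Lemma 3 with $N=0$ and $h(x)=x^T\theta^*$ therefore gives, with the required probability,
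$$\|\tilde\theta-\theta^*\|_\Sigma^2\lesssim(\sigma^2+\Phi^2)k/n.\tag{S.4}$$
Condition on a fold $D_0$ for which (S.4) holds. The class $\mathcal H^+$ is now fixed and has pseudo-dimension at most $d+1$. Moreover,
$$\tau_+^2:=\inf_{h\in\mathcal H^+}\mathbb E(Y-h(X))^2\lesssim\sigma^2+G_{\mathcal H}^2\wedge\Phi^2.\tag{S.5}$$

We claim that, averaging over $D_1,\dots,D_4$ and a new observation,
$$\mathbb E(Y-\hat f(X))^2\lesssim\sigma^2+G_{\mathcal H}^2\wedge\Phi^2+\Psi_P(d/n).\tag{S.6}$$
Let $R=Y-\ell(X)=\epsilon+g(X)+X^T(\theta^*-\tilde\theta)$. If $d>n_0$, the left side of (S.6) is $\mathbb ER^2\lesssim\sigma^2+\Phi^2$, and (3) proves the claim.

Otherwise put $u=d/n_0$. Let $\mathcal E$ be any event of probability at most $u$. Take $\varphi(X)=\mathbb P(\mathcal E\mid X)$ in the definition of $\Psi_P$. With (S.1), (S.4), Assumption 1 and (3), we obtain
$$\mathbb E[R^21_{\mathcal E}]\lesssim\sigma^2+\Psi_P(u)+(\sigma^2+\Phi^2)\frac kn\,u\log(en)\lesssim\sigma^2+\Psi_P(d/n).\tag{S.7}$$
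We apply this bound twice.

- By exchangeability, a new observation satisfies $\mathbb P(|R|>T)\le u$. So (S.7) bounds $\mathbb E[R^21\{|R|>T\}]$.
- Let $\mathcal E$ be the event that the first residual $R_1$ in $D_4$ is among the $d$ largest in absolute value, with ties broken at random. Then $\mathbb P(\mathcal E)=u$ and $d\,\mathbb ET^2\le n_0\,\mathbb E[R_1^21_{\mathcal E}]$. So (S.7) also bounds $u\,\mathbb ET^2$.

Since clipping is a contraction,
$$|Y-\hat f(X)|\le|R|\,1\{|R|>T\}+\big(|Y-\hat h(X)|\wedge2T\big).$$
Given $D_0$, the threshold $T$ is independent of $\hat h$. Lemma 4 with $L=2T$ bounds the mean square of the last term by $C(\tau_+^2+u\,\mathbb ET^2)$. This proves (S.6).

By Markov's inequality, (S.6) also holds for the realized $\hat f$ with the required probability. Now apply Lemma 3 to $Q_6(\cdot\,;\hat f)$ over all $s$-sparse vectors. Here $\kappa=k$, and $(\log n)\Psi_P(1/n)\le k\Psi_P(d/n)$. ∎

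### S.5 Proof of Theorem 4

Given $D_0$, let $h_*$ attain the infimum in (S.5). Lemma 3 applied to $Q_5(\cdot\,;h_*)$ gives
$$\|\hat\theta_{h_*}-\theta^*\|_\Sigma^2\lesssim\frac{\tau_+^2k}n+\frac{\Phi^2k}{n+N}+\frac{\log n}n\Psi_P\Big(\frac1n\Big).$$
The candidates $\hat\theta_h$ and the imputation $\hat f$ are independent of the data used in $Q_6$. Apply Lemma 3 again, with $|\Theta|\le M+1$, and use (S.6). With $\kappa=k\wedge\log(nM)$,
$$\|\hat\theta_A-\theta^*\|_\Sigma^2\lesssim\|\hat\theta_{h_*}-\theta^*\|_\Sigma^2+\frac\kappa n\Big\{\sigma^2+G_{\mathcal H}^2\wedge\Phi^2+\Psi_P\Big(\frac dn\Big)\Big\}+\frac{\Phi^2\kappa}{n+N}.$$
The first assertion follows from (3), (S.5), $\log n\le\kappa\le k$ and $1\le d\le2\log M$.

On $\mathcal P(\mathcal H,\tau,\Psi)$ we have $\sigma^2+G_{\mathcal H}^2\le\tau^2$, $\Phi^2\le\Psi(1)$ and $\Psi_P(d/n)\le2\Psi(n^{-1}\log M)$. Taking $\delta=1/20$ and using $\Lambda_{\min}(\Sigma)\ge C_{\min}$ bounds the minimax risk by a multiple of (2). Theorem 2 gives the reverse bound. ∎

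### S.6 Proof of Corollary 1

The class $\mathcal F_{\rm pairwise}$ is a union of at most $p^{2\bar s}$ linear spaces of dimension at most $\bar s$. If it pseudo-shatters $d\ge\bar s$ points, Sauer's lemma gives $2^d\le p^{2\bar s}(ed/\bar s)^{\bar s}$. Hence $d\lesssim\bar s\log p$. Theorem 3 and Hölder's inequality give the upper bound.

Theorem 1 gives the lower bound $\Delta^2$. For the term $\Phi^2k/(n+N)$, use Step 2 of Section S.3 with $A=c\Phi$ and add independent Gaussian noise. There $f\in\mathcal F_{\rm pairwise}$ and $\|g\|_\alpha\le CA\le\Phi$.

Under the conditions of the last assertion, $\Delta^2\asymp(\sigma^2+\Phi^2)k/n$. By (S.4), the supervised estimator $\tilde\theta$ attains this rate on both classes. ∎

### S.7 Discussion

The value of unlabeled data depends on where the misspecification lies as well as on its size. The part carried by a subpopulation with about $\log M$ labeled members cannot in general be imputed, and (2) gives its exact cost.

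Three questions remain. The rate (2) is a worst case over models of a given size, and a particular model may be easier. For the interaction model, the logarithmic gap in Remark 3 is not closed in general. Finally, our estimators use best subset search with $s$ known, and we do not claim that they run in polynomial time.
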